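# A Short Proof of the Capacity and Slot Independence Bounds for Holographic Reduced Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

Holographic reduced representations (HRRs) store $m$ symbol-value pairs, called slots, in one vector of dimension $d$. Velasquez Olivera, Thomas, and Saad recently bounded the information that a quantized HRR latent carries about its input. Their argument rests on a second result, that the retrieved slots have total correlation $\mathcal O(m^2/(t^4d))$ under a variance floor $t^2$. In this paper, we derive both results from one application of Isserlis' formula and one trace identity. The proof needs no case analysis of cross-talk terms, no spectral estimate, and no expansion of a log-determinant. The independence bound is obtained with an explicit constant for all $m$, $d$, and $t>0$. The capacity bound is proved directly, over a wider range of parameters, and without the residual term left by the original argument.

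## 1 Introduction

Representing structured data by vectors of fixed width is the purpose of vector symbolic architectures. In the HRRs of Plate [2], pairs of vectors are bound by circular convolution and then summed, so every retrieval is disturbed by the other stored pairs. Means and variances for such memories were computed in [2, 3], and the capacity of superposed codes was studied in [4, 5]. Recently, Velasquez Olivera, Thomas, and Saad [1] used HRRs for unsupervised disentanglement. Their main theoretical result is a capacity bound (their Proposition 1), which they deduce from approximate independence of the slots (their Proposition 2).

The difficulty is that all retrievals share the same random symbols, so their errors are correlated. The proof in [1] splits each error into three kinds of terms and examines twelve cases to find the covariance. It then expands a log-determinant. Controlling the remainder requires a small operator norm, which comes from a Fourier diagonalization and a high-probability bound on the largest Fourier coefficient. This restricts the argument to $dt^2\gtrsim m\log d$. Finally, a chain rule reduces the capacity to single slots, at the cost of a residual $\mathcal O(m^2/(t^4d))$ that is omitted in the last step. We know of no other proof.

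This paper gives a shorter proof of both propositions, with three simplifications:

- We leave the stored vector unexpanded. It is *jointly Gaussian with the symbols*, so one formula gives the whole covariance.
- We add the reverse divergence, which makes *the log-determinants cancel*. This removes the expansion, the spectral estimate, and the restriction they impose.
- We compare the *whole channel* with white noise. The capacity bound then needs neither the chain rule nor slot independence.

The tools are classical. The moment formula is due to Isserlis [6], and the symmetrized divergence to Jeffreys [7]. Related Frobenius bounds between Gaussian laws appear in [8]. Bounding a capacity by a Gaussian capacity plus a divergence of the noise is the idea of Ihara's bound [9]. The model, the two bounds, and the values of the covariance entries are due to [1], but no result of [1] is used in our proofs.

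## 2 Preliminaries of HRR vectors and Gaussian laws

Coordinates are indexed modulo $d$, and logarithms are natural. An HRR vector has independent $\mathcal N(0,1/d)$ entries. *Binding* and *unbinding* are the operations

$$
(\mathbf u\otimes\mathbf w)_a=\sum_p u_pw_{a-p},\qquad 
(\mathbf u^\dagger\otimes\mathbf w)_a=\sum_p u_pw_{p+a}.
$$

We use the nonnegativity of the Kullback–Leibler divergence, the data-processing inequality [10], and two standard formulas. For centered jointly Gaussian variables, Isserlis' formula [6] states that

$$
\operatorname{Cov}(X_1X_2,X_3X_4)=\mathbb E[X_1X_3]\,\mathbb E[X_2X_4]+\mathbb E[X_1X_4]\,\mathbb E[X_2X_3].\tag{1}
$$

For positive definite matrices $A$ and $B$,

$$
D_{\rm KL}\bigl(\mathcal N(\mu,A)\,\|\,\mathcal N(\mu,B)\bigr)=\tfrac12\bigl[\operatorname{tr}(B^{-1}A-\mathbf I)+\log\det B-\log\det A\bigr].\tag{2}
$$

## 3 HRR unbinding as a channel

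### 3.1 Noise model

An input $\mathbf x$ determines value vectors $\mathbf v_1,\dots,\mathbf v_m\in\mathbb R^d$, which we stack as $\mathbf v\in\mathbb R^{md}$. The symbols $\mathbf s_1,\dots,\mathbf s_m$ are independent HRR vectors, independent of $\mathbf x$. The stored vector and its retrievals are

$$
\mathbf z=\sum_{\ell=1}^m\mathbf s_\ell\otimes\mathbf v_\ell,\qquad \mathbf r_i=\mathbf s_i^\dagger\otimes\mathbf z .
$$

As in [1], the retrievals are modeled by a Gaussian vector $\tilde{\mathbf V}=(\tilde{\mathbf v}_1,\dots,\tilde{\mathbf v}_m)$ with conditional law

$$
q(\,\cdot\mid\mathbf x)=\mathcal N(\mathbf v,\ \Sigma+t^2\mathbf I),\tag{3}
$$

where $\Sigma=\Sigma(\mathbf x)\succeq0$ is the noise covariance and $t^2$ is the variance floor. The *exact covariance* is that of $(\mathbf r_1,\dots,\mathbf r_m)$ given $\mathbf x$. Its idealization $\Sigma=\frac md\mathbf I$ is called *white noise*. The capacity analysis takes the signal power per component to be at most $1/d$ and the noise power to be $m/d$. We need only

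$$
\mathbb E\|\mathbf v\|^2\le m,\qquad \mathbb E\operatorname{tr}\Sigma\ge m^2.\tag{4}
$$

Each $\tilde{\mathbf v}_i$ is denoised and quantized to an entry $\hat{\mathbf v}_i$ of a codebook of size $k$, and the latent is $\hat{\mathbf z}=\sum_i\mathbf s_i\otimes\hat{\mathbf v}_i$. Following [1], the symbols in this last step are frozen, and their randomness serves only to define the noise law. Thus, $\hat{\mathbf z}$ is a fixed function of $\tilde{\mathbf V}$ with at most $k^m$ values.

### 3.2 Capacity of the latent channel

We measure the departure from white noise by

$$
F=\mathbb E\bigl\|\Sigma-\tfrac md\mathbf I\bigr\|_F^2 .
$$

**Proposition 1 (Capacity).** *Assume (3) and (4). If $2F\le dt^4$, then*

$$
\mathbb I(\mathbf x;\hat{\mathbf z})\le\min\Bigl(\frac{md}{2}\log\bigl(1+\tfrac1m\bigr),\ m\log k\Bigr).\tag{5}
$$

*For every $t>0$, the same bound holds with $F/(2t^4)$ added to its first term. In particular:*

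*(a) For white noise and $\mathbb E\|\mathbf v\|^2\le m$, the bound (5) holds for all $m,d,k$ and all $t\ge0$.*

*(b) For the exact covariance, with values distributed as independent HRR vectors, (4) holds and $F\le10m^2/d$. Hence (5) holds whenever $dt^2\ge5m$, and it holds up to $5m^2/(t^4d)$ for every $t>0$.*

*Proof outline.* Replacing the noise by white noise costs one Gaussian divergence, which is controlled by $F$. The floor lowers the white-noise capacity by enough to pay this cost. The complete argument is in Appendix B.3.

**Comparison with the original statement.** The argument in [1] gives (5) up to $\mathcal O(m^2/(t^4d))$ in the range $dt^2\gtrsim m\log d$. Part (b) gives that conclusion for every $t>0$, and it removes the residual as soon as $dt^2\ge5m$. Appendix D.6 of [1] combines white diagonal blocks with off-diagonal blocks of squared Frobenius norm $\mathcal O(1/d)$. Any such covariance has $F=\mathcal O(m^2/d)$ and is covered in the same way. With the exact covariance, some condition on the floor is necessary for (5), as Appendix C shows.

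### 3.3 Approximate independence of the slots

Let $q_i$ be the marginal of $q$ on slot $i$.

**Proposition 2 (Slot independence).** *Assume (3) with the exact covariance. For all $m,d$, all $t>0$, and all values $\mathbf v_1,\dots,\mathbf v_m$,*

$$
D_{\rm KL}\Bigl(q(\,\cdot\mid\mathbf x)\,\Big\|\,\prod_{i=1}^m q_i(\,\cdot\mid\mathbf x)\Bigr)\le\frac1{2t^4d}\sum_{i\ne j}\|\mathbf v_i\otimes\mathbf v_j\|^2.\tag{6}
$$

*The right side is $\mathcal O(m^2/(t^4d))$ whenever $\|\mathbf v_i\otimes\mathbf v_j\|=\mathcal O(1)$ for $i\neq j$. For independent HRR values, its mean is exactly $m(m-1)/(2t^4d)$.*

*Proof outline.* The two laws are Gaussian and differ only in their off-diagonal covariance blocks. Symmetrizing bounds their divergence by the squared norm of those blocks divided by $2t^4$. The complete argument is in Appendix B.2.

## 4 Discussion

Both propositions follow by comparing the retrieval covariance with a simpler matrix. Its block-diagonal part gives slot independence, and a multiple of the identity gives the capacity bound. In each comparison, the variance floor bounds *both* covariances from below. The original proof uses this quantitatively only for the block-diagonal covariance, and controls the joint covariance as a small perturbation of it. Using the floor on both sides makes that perturbation analysis unnecessary.

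## Appendix A. Covariance of the retrievals

**Lemma 1.** *Let $\boldsymbol\rho=\sum_\ell\mathbf v_\ell^\dagger\otimes\mathbf v_\ell$. Given $\mathbf x$, the retrieval $\mathbf r_i$ has mean $\mathbf v_i$, and the exact covariance has blocks*

$$
(\Sigma_{ij})_{ab}=\frac1d\bigl[\delta_{ij}\,\rho_{b-a}+(\mathbf v_i\otimes\mathbf v_j)_{a+b}\bigr].\tag{7}
$$

*Proof.* Given $\mathbf x$, the vector $\mathbf z$ is linear in the symbols. The symbols and $\mathbf z$ are therefore centered and jointly Gaussian, with $\mathbb E[s_{i,p}z_c]=v_{i,c-p}/d$ and $\mathbb E[z_cz_{c'}]=\rho_{c'-c}/d$. Hence $r_{i,a}=\sum_p s_{i,p}z_{p+a}$ has mean $v_{i,a}$. By (1),

$$
\operatorname{Cov}(r_{i,a},r_{j,b})=\frac1{d^2}\sum_{p,p'}\bigl[\delta_{ij}\delta_{pp'}\,\rho_{b-a}+v_{i,\,b+p'-p}\;v_{j,\,a+p-p'}\bigr].
$$

Each difference $p'-p$ occurs $d$ times, which gives (7). ∎

## Appendix B. Proofs of the propositions

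### B.1 Comparing two Gaussian laws

**Lemma 2.** *If $A\succeq\alpha\mathbf I$ and $B\succeq\beta\mathbf I$ with $\alpha,\beta>0$, then*

$$
D_{\rm KL}\bigl(\mathcal N(\mu,A)\,\|\,\mathcal N(\mu,B)\bigr)\le\frac{\|A-B\|_F^2}{2\alpha\beta}.
$$

*Proof.* Add the reverse divergence, which is nonnegative. The determinants in (2) cancel. Since $B^{-1}-A^{-1}=B^{-1}(A-B)A^{-1}$, the sum equals

$$
\tfrac12\operatorname{tr}\bigl[(B^{-1}-A^{-1})(A-B)\bigr]=\tfrac12\bigl\|B^{-1/2}(A-B)A^{-1/2}\bigr\|_F^2\le\frac{\|A-B\|_F^2}{2\alpha\beta}.\qquad∎
$$

### B.2 Proof of Proposition 2 (slot independence)

The law $q$ has covariance $A=\Sigma+t^2\mathbf I$. The law $\prod_iq_i$ is Gaussian with the same mean, and its covariance $B$ is the block-diagonal part of $A$. Both matrices are at least $t^2\mathbf I$. By (7),

$$
\|A-B\|_F^2=\frac1d\sum_{i\ne j}\|\mathbf v_i\otimes\mathbf v_j\|^2,
$$

so Lemma 2 gives (6). For independent HRR values and $i\ne j$, each entry of $\mathbf v_i\otimes\mathbf v_j$ has mean $0$ and variance $1/d$. Thus, $\mathbb E\|\mathbf v_i\otimes\mathbf v_j\|^2=1$. ∎

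### B.3 Proof of Proposition 1 (capacity)

Since $\hat{\mathbf z}$ is a function of $\tilde{\mathbf V}$ with at most $k^m$ values, $\mathbb I(\mathbf x;\hat{\mathbf z})\le\min\bigl(\mathbb I(\mathbf x;\tilde{\mathbf V}),\,m\log k\bigr)$. It remains to bound $\mathbb I(\mathbf x;\tilde{\mathbf V})$, and we may assume $F<\infty$.

**Step 1: comparison with white noise.** Put $\sigma^2=t^2+m/d$ and $\omega^2=\sigma^2+1/d$. Let $\varphi_\sigma$ and $\varphi_\omega$ be the densities of $\mathcal N(0,\sigma^2\mathbf I)$ and $\mathcal N(0,\omega^2\mathbf I)$ on $\mathbb R^{md}$. The divergence of the law of $\tilde{\mathbf V}$ from $\varphi_\omega$ is nonnegative, so

$$
\mathbb I(\mathbf x;\tilde{\mathbf V})\le
\mathbb E\log\frac{q(\tilde{\mathbf V}\mid\mathbf x)}{\varphi_\sigma(\tilde{\mathbf V}-\mathbf v)}
+\mathbb E\log\frac{\varphi_\sigma(\tilde{\mathbf V}-\mathbf v)}{\varphi_\omega(\tilde{\mathbf V})}.
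$$

The first term is zero if $F=0$. For $t>0$, it is at most $F/(2t^2\sigma^2)$ by Lemma 2.

For the second term, let $N=\mathbb E\|\tilde{\mathbf V}-\mathbf v\|^2$. By (4), $N\ge md\sigma^2$, and hence $\mathbb E\|\tilde{\mathbf V}\|^2\le N+m\le N\omega^2/\sigma^2$. The second term is therefore

$$
\frac{md}2\log\frac{\omega^2}{\sigma^2}-\frac N{2\sigma^2}+\frac{\mathbb E\|\tilde{\mathbf V}\|^2}{2\omega^2}\le\frac{md}2\log\frac{\omega^2}{\sigma^2}.
$$

Together,

$$
\mathbb I(\mathbf x;\tilde{\mathbf V})\le\frac{md}2\log\Bigl(1+\frac1{m+dt^2}\Bigr)+\frac F{2t^2\sigma^2},\tag{8}
$$

with the last term absent when $F=0$. This proves (a). Since $\sigma^2\ge t^2$, it also proves the bound with $F/(2t^4)$ added.

**Step 2: absorbing the residual.** The inequality $\log y\ge1-1/y$ gives

$$
\frac{md}2\log\frac{1+1/m}{1+1/(m+dt^2)}\ \ge\ \frac{md}{2(m+1)}\cdot\frac{dt^2}{m+dt^2}\ \ge\ \frac{dt^2}{4\sigma^2}.
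$$

If $2F\le dt^4$, this is at least the last term of (8), and (5) follows.

**Step 3: HRR values.** It remains to verify (b). Let $\mathbf e=(1,0,\dots,0)$. By (1), every entry of $\mathbf v_\ell^\dagger\otimes\mathbf v_\ell$ and of $\mathbf v_i\otimes\mathbf v_j$ has variance at most $2/d$. The first vector has mean $\mathbf e$. The mean of the second has nonnegative entries that sum to $\delta_{ij}$. Using the independence of the values, we get

$$
\mathbb E\|\boldsymbol\rho-m\mathbf e\|^2\le2m,\qquad \mathbb E\|\mathbf v_i\otimes\mathbf v_j\|^2\le3 .
$$

By (7), every diagonal entry of $\Sigma$ has mean at least $m/d$. Together with $\mathbb E\|\mathbf v\|^2=m$, this gives (4). Again by (7),

$$
F\le\frac2d\Bigl[m\,\mathbb E\|\boldsymbol\rho-m\mathbf e\|^2+\sum_{i,j}\mathbb E\|\mathbf v_i\otimes\mathbf v_j\|^2\Bigr]\le\frac{10m^2}d .
$$

Thus, $dt^2\ge5m$ implies $2F\le dt^4$. ∎

## Appendix C. Limitations and further remarks

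Nothing in this appendix is needed for the proofs above.

**Scope of the model.** Like their counterparts in [1], both propositions concern the Gaussian model (3). Proposition 2 describes the retrieval noise given the input. It does not assert that a trained encoder produces independent slots across a dataset.

**The floor cannot be dropped from (b).** We use the case $m=1$ of the degeneracy observed in [1, Appendix D.3]. Let $d\ge3$, let $\mathbf x=\mathbf v$ be an HRR vector, and put $f(\mathbf u)=\sum_a u_ae^{-2\pi\mathrm ia/d}$. Then $f(\mathbf r)=|f(\mathbf s)|^2f(\mathbf v)$ is a real multiple of $f(\mathbf v)$. This is a linear constraint on $\mathbf r$, so it also holds for the Gaussian $\tilde{\mathbf v}$ when $t=0$.

For even $k$, quantize to the nearest of the vectors $\mathbf c_j=\bigl(\cos2\pi(a/d+j/k)\bigr)_a$, and rebind with a frozen symbol satisfying $f(\mathbf s)\neq0$. The latent records which of $k$ equal sectors contains $f(\tilde{\mathbf v})$. The corresponding pair of opposite sectors is uniformly distributed and is determined by $\mathbf x$. Hence $\mathbb I(\mathbf x;\hat{\mathbf z})\ge\log(k/2)$, which violates (5) for large $k$. The conditional sector probabilities converge as $t\to0$, so the violation persists for small $t>0$.

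**Arbitrary values and non-Gaussian retrievals.** If $dt^2\ge m(m+2)$, then (5) holds with the exact covariance under the single assumption $\mathbb E\|\mathbf v\|^2\le m$. It also holds for the true retrievals $\mathbf r_i$ with independent $\mathcal N(0,t^2\mathbf I)$ noise added. Indeed, (7) and the Cauchy–Schwarz inequality give $\operatorname{tr}\Sigma\le(m+1)\|\mathbf v\|^2$. In either case, the total power before the floor is added is therefore $P\le m(m+2)$. The Gaussian channel bound $\frac{md}2\log\bigl(1+P/(mdt^2)\bigr)$ [10] then gives (5).
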